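\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Tq}{T_{\rm queue}}
\newcommand{\Tow}{T_{\rm OW}}
\newcommand{\area}{\operatorname{area}}
\newcommand{\eps}{\varepsilon}

\title{A sharp constant and a two-thirds law for dynamic vehicle routing\\ with a slowly shrinking service radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A unit-speed vehicle serves demands that arrive in a Poisson process of rate $\lambda$ at uniform locations in the unit square. It may serve each one from any point within distance $r$. Cachon, Cetin, and Yu found the order of the optimal mean system time $T_*$ as the on-site load $\rho$ tends to one. Under their assumptions, which keep $\lambda$, $1/\lambda$, and the second moment of the service time bounded, we prove that
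\[
(1-\rho)T_*=\frac{1}{4r+\Theta(u+r^{1/3}u^{2/3})}+O(1),\qquad u=\frac{1-\rho}{\lambda}.
\]
Hence $T_*\sim1/[4r(1-\rho)]$ when $r$ tends to zero more slowly than $1-\rho$, and their fixed-route policies then lose a factor of at least two in the limit. If also $r\ll(1-\rho)^{2/5}$, adapting the route to the waiting demands saves a fraction of order $(u/r)^{2/3}$ over the best route that is chosen in advance and traveled in one direction. For fixed $0<r<1/\sqrt2$, we identify the heavy-traffic constant through a geometric limit. We do not determine the leading constant when $r=O(1-\rho)$.
\end{abstract}

\section{Introduction}

A driver whose customers will walk a distance $r$ serves a band of width $2r$ by driving in a straight line. A driver who knows the waiting orders can take on a slightly wider band, and swerve only when an order lies near its edge. How short can the average delivery time be, and how much is this knowledge worth?

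Cachon, Cetin, and Yu~\cite{CCY} add such a service radius to the dynamic traveling repairman problem of Bertsimas and van Ryzin~\cite{BvR}. Demands arrive at rate $\lambda$, uniformly in the unit square, and their on-site service takes a fraction $\rho$ of one vehicle's time. Their main theorem states that, in heavy traffic, the optimal mean system time is
\begin{equation}\label{eq:old}
T_*=\Theta\!\left(\frac{1+\min\{1/r,1/(1-\rho)\}}{1-\rho}\right).
\end{equation}
Flexibility thus lowers the order of $T_*$ when $r\gg1-\rho$. An order estimate cannot tell how close a policy is to the optimum in that range, or whether the route should respond to demand.

We sharpen \eqref{eq:old} in the same model and the same heavy-traffic regime. If $r\to0$ and $r\gg1-\rho$, then
\[
T_*\sim\frac1{4r(1-\rho)} .
\]
We also find the sign and order of the next term on both sides of a second threshold, at radii of order $(1-\rho)^{2/5}$. Above this threshold, the next term is positive and has the order of an ordinary queueing delay. Below it, the next term is negative and has relative order $((1-\rho)/r)^{2/3}$. This saving comes from adapting the route. A sweep with occasional zigzags attains its order, and no admissible policy does better. For a fixed radius $0<r<1/\sqrt2$, we express the heavy-traffic constant through the number of random disks that one curve can visit in a prescribed order.

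The main step is a lower bound for vehicles that see the waiting demands. Their paths depend on the demands, so the area they sweep does not directly bound the number they serve. We show that the swept regions have short approximate descriptions, and that this limits the gain from choosing among them.

\subsection{Related Literature}

Our problem comes from dynamic vehicle routing. The proofs also draw on search, spatial queueing, and the metric entropy of convex functions.

\paragraph{Dynamic vehicle routing.}
At $r=0$, the optimum has order $(1-\rho)^{-2}$~\cite{BvR,PFB}. For fixed $r>0$ and constant service times, \c{C}elik and Modiano~\cite{CM10,CM12} prove the order $(1-\rho)^{-1}$. The coefficients in their lower and upper bounds~\cite[Eqs.~(8) and (13)]{CM10} differ by a factor of order $1/r$ for small $r$. The closest work is~\cite{CCY}, which proves \eqref{eq:old} and gives exact formulas for a class of fixed-route policies. We follow it in comparing swept area with the time available for travel.

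\paragraph{Search and covering routes.}
Enright and Frazzoli~\cite{EF} study a vehicle that discovers a demand only on coming within distance $r$. As $r\to0$, they obtain the mean delay $1/(4r)$ by examining the gaps between visits to each location. We use the same gaps, but our vehicle knows where the demands are, and we must bound what that knowledge gains. Sweeping parallel strips is classical~\cite{BHH}, and the side trips that we use at very small radii are like those in~\cite{EF}. For a static set of random addresses, the order of the shortest tour through their neighborhoods is known~\cite{Carlsson}. In the rectilinear metric, Fan~\cite{Fan} proves a limit law for this problem and identifies its dense limit, without a rate.

\paragraph{Spatial queueing.}
We use the work decomposition and the pseudo-conservation law of Boxma and Groenendijk~\cite{BG}. Treating the arrivals during a service as children of the demand being served is a standard device for vacation and polling models~\cite{FC,Resing}. In heavy traffic, the workload of a polling system has a drift term inversely proportional to its size~\cite{CPR}. Our proof of Theorem~\ref{thm:large}(a) establishes an inequality of this form for general policies.

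\paragraph{Metric entropy.}
We describe swept regions using Bronshtein's theorem on convex functions~\cite{Bronshtein,GS}. Weighting an exponential inequality by description length, and paying for its variance term with excess cost, are ideas from statistical estimation~\cite{BC}. The exponent $2/3$ also arises from entropy in the estimation of planar sets with smooth boundaries~\cite{MT}.

\subsection{Notation and paper organization}
The letter $C$ denotes a positive absolute constant that may change between occurrences. A term $\Theta(g)$ lies between two positive multiples of $g$. We write $f\sim g$ for $f/g\to1$, $f\ll g$ for $f/g\to0$, and $x_+$ for $\max\{x,0\}$. The closed $r$-neighborhood of a set $A$ in the plane is $A^r$, and $|\gamma|$ is the length of a path $\gamma$. Section~\ref{sec:results} gives the model and the results, Section~\ref{sec:analysis} contains the proofs, and Section~\ref{sec:conclusion} lists what remains open.

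\section{Main Results}\label{sec:results}

\subsection{Model setup}
We use the model of~\cite{CCY}. Arrival times form a Poisson process of rate $\lambda$. Each demand has an independent uniform address in $[0,1]^2$ and an independent service time distributed as $S$, with mean $\bar s>0$ and finite second moment. The load is $\rho=\lambda\bar s<1$. One vehicle moves in the square at unit speed. It serves demands one at a time and without interruption, while standing within distance $r\ge0$ of the address. We say that it is \emph{off service} when it travels or waits.

An assignment is a set of waiting demands together with a route that serves them. A vehicle without an assignment may wait, move, or take one at any time. A policy is \emph{admissible} if its decisions depend only on the observed history and independent randomness. Future arrivals and the durations of services not yet begun are therefore independent of that history. A policy is \emph{stable} if it has a stationary regime in which the number $N(t)$ of outstanding demands is finite and every demand is served. We write $T$ for the mean time from arrival to service completion in such a regime, and $T_*$ for its infimum over admissible stable policies and their regimes. Our lower bounds also allow the vehicle to revise its route during an assignment.

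Put
\[
\sigma^2=\lambda\E[S^2],\qquad \Tq=\bar s+\frac{\sigma^2}{2(1-\rho)},\qquad
u=\frac{1-\rho}{\lambda},\qquad \Delta=u+r^{1/3}u^{2/3}.
\]
Here $\Tq$ is the mean system time of the M/G/1 queue, and $u$ is the travel time available per demand.

As in~\cite{CCY}, \emph{heavy traffic} means that $\rho\to1$ while $\lambda$ and $1/\lambda$ stay bounded and $\E[S^2]\le K\bar s^2$ for a fixed $K$. Then $u=\Theta(1-\rho)$ and $(1-\rho)\Tq=\Theta(1)$. Constants in asymptotic notation may depend on these bounds.

\subsection{Optimal mean system time in heavy traffic}

Our first result holds at every load and every radius.

\begin{theorem}[Two-sided bound on optimal mean system time]\label{thm:main}
There is an absolute constant $C$ such that, for all $\lambda>0$, $0<\rho<1$, and $r\ge0$,
\begin{equation}\label{eq:main}
\frac1{4r+C\Delta}-C\;\le\;(1-\rho)T_*\;\le\;\frac1{4r+\Delta/36}+C+2(1-\rho)\Tq .
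\end{equation}
In particular, in heavy traffic with $1-\rho\ll r\ll1$,
\begin{equation}\label{eq:twoterm}
T_*=\frac1{4r(1-\rho)}\Bigl(1-\Theta\bigl((u/r)^{2/3}\bigr)+O(r)\Bigr).
\end{equation}
\end{theorem}

Both denominators in \eqref{eq:main} have order $r+u$. Together with $T_*\ge\Tq$, the theorem therefore contains \eqref{eq:old}. The term $O(r)$ in \eqref{eq:twoterm} can dominate the correction when $r\gg(1-\rho)^{2/5}$. The next theorem treats these larger radii.

To state it, let $X_1,X_2,\dots$ be independent uniform addresses. A path $\Gamma$ \emph{visits $x_1,\dots,x_k$ in order} at radius $r$ if there are parameters $s_1\le\dots\le s_k$ with $\|\Gamma(s_i)-x_i\|\le r$ for all $i$. Let $M_r(\Gamma)$ be the largest $k$ for which $\Gamma$ visits $X_1,\dots,X_k$ in order. Define
\[
m_r(L)=\sup_{|\Gamma|\le L}\E[M_r(\Gamma)],
\]
where the supremum is over deterministic paths in the square.

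\begin{theorem}[Excess over the M/G/1 queue at larger radii]\label{thm:large}
The following hold in heavy traffic.
\begin{enumerate}
\item[(a)] If $(1-\rho)^{2/5}\ll r\ll1$, then
\[
\frac1{4r}-o(1)\le(1-\rho)(T_*-\Tq)\le\frac1{4r}+2 .
\]
\item[(b)] If $r\in(0,1/\sqrt2)$ is fixed, then $\chi(r)=\lim_{L\to\infty}L/m_r(L)$ exists in $(0,\infty)$, and
\[
(1-\rho)(T_*-\Tq)\to\chi(r).
\]
\end{enumerate}
\end{theorem}

For $r\ge1/\sqrt2$, one stop reaches the whole square and $T_*=\Tq$. Substituting a power-law radius into Theorems~\ref{thm:main} and~\ref{thm:large}(a) gives the following expansion.

\begin{corollary}[Two terms for power-law radii]\label{cor:power}
Fix $0<\alpha<1$ and let $r=(1-\rho)^\alpha$. In heavy traffic,
\[
T_*-\tfrac14(1-\rho)^{-(1+\alpha)}=
\begin{cases}
\Theta\bigl((1-\rho)^{-1}\bigr),&0<\alpha<2/5,\\
O\bigl((1-\rho)^{-1}\bigr),&\alpha=2/5,\\
-\Theta\bigl((1-\rho)^{-(1+5\alpha)/3}\bigr),&2/5<\alpha<1.
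\end{cases}
\]
\end{corollary}

\subsection{Routes fixed in advance}

A \emph{one-way policy} chooses a closed route before operation and moves along it in one direction only. It may use any admissible rule to decide when to stop and whom to serve. Let $\Tow$ be the infimum of $T$ over stable one-way policies. The difference $\Tow-T_*$ measures the value of adapting the route.

\begin{theorem}[Value of adapting the route]\label{thm:oneway}
For all $r>0$ and $0<\rho<1$,
\begin{equation}\label{eq:oneway}
\frac{(1-\pi r^2)_+^2}{4r}\le(1-\rho)(\Tow-\Tq)\le\frac1{4r}+2 .
\end{equation}
In heavy traffic with $r\to0$, the following hold.
\begin{enumerate}
\item[(a)] $\Tow/T_*\to1$ if and only if $r\gg1-\rho$.
\item[(b)] $\Tow-T_*=O(\Tq)$ if and only if $(1-\rho)^{2/5}=O(r)$.
\item[(c)] If $1-\rho\ll r\ll(1-\rho)^{2/5}$, then $1-T_*/\Tow=\Theta((u/r)^{2/3})$.
\end{enumerate}
In heavy traffic with fixed $r\in(0,1/\sqrt2)$, we have $(1-\rho)(\Tow-\Tq)\to\chi(r)$. Thus $\chi(r)$ also obeys the bounds in \eqref{eq:oneway}.
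\end{theorem}

\begin{remark}[Comparison with earlier fixed-route policies]
The fixed-route policies of~\cite{CCY} serve, in each cycle, only the demands present when the cycle began. On a covering route of length $L_r$, their mean system time is within $L_r/2$ of $\Tq+L_r/(1-\rho)$~\cite[Section~3.4]{CCY}. By \eqref{eq:tube} below, $L_r\ge(1-\pi r^2)/(2r)$. For $1-\rho\ll r\ll1$, their ratio to $T_*$ therefore has lower limit at least $2$. Their grid route has $L_r\sim1/(\sqrt2r)$, so its ratio tends to $2\sqrt2$.
\end{remark}

\begin{remark}[Intuition for the exponent $2/3$]
Widening each band from $2r$ to $2(r+\delta)$ shortens a sweep by a fraction of order $\delta/r$. Because disks are round, a single zigzag covers a block of length $\sqrt{r\delta}$ of the wider band. It lengthens that crossing by a fraction that is also of order $\delta/r$. Widening therefore pays as long as few blocks need a zigzag. The vehicle finds about $1/(2ru)$ waiting demands per unit area, so the mean number that a straight crossing would miss has order $\delta\sqrt{r\delta}/(ru)$. This stays small until $\delta$ reaches order $r^{1/3}u^{2/3}$.
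\end{remark}

\section{Analysis}\label{sec:analysis}

Section~\ref{sec:props} states and proves three propositions. We deduce Theorem~\ref{thm:main} from them in Section~\ref{sec:pmain}. Theorems~\ref{thm:large} and~\ref{thm:oneway} follow in Sections~\ref{sec:plarge} and~\ref{sec:poneway}. We repeatedly use the classical bound~\cite[Eq.~(4.9)]{Steele}
\begin{equation}\label{eq:tube}
\area(\gamma^r)\le2r|\gamma|+\pi r^2
\end{equation}
for a rectifiable path $\gamma$ in the plane. We also use the fact that a regenerative process with finite mean cycle duration has a stationary version~\cite{Thorisson}.

\subsection{Work decomposition, strip policies, and a lower bound for all policies}\label{sec:props}

Let $W(t)$ be the total remaining on-site work. Let $D$ be the time that the vehicle spends off service while a typical demand is in the system. The first proposition is the known work decomposition~\cite{BG,FC}. We include its proof because we need it for arbitrary policies.

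\begin{proposition}[Work decomposition]\label{prop:work}
In a stationary regime of any admissible stable policy, the vehicle is off service with probability $1-\rho$. With infinite values allowed,
\begin{gather}
\E[W(0)]=\rho(T-\bar s)+\sigma^2/2,\label{eq:meanwork}\\
T-\Tq=\frac{\E[N(0)\mid\text{off service at }0]}{\lambda}=\frac{\E[D]}{1-\rho}.\label{eq:decomp}
\end{gather}
\end{proposition}

\begin{proposition}[Strip policies]\label{prop:strip}
Let $\lambda>0$ and $0<\rho<1$.
\begin{enumerate}
\item[(a)] For $r>0$, some stable one-way policy has $(1-\rho)(T-\Tq)\le1/(4r)+2$.
\item[(b)] For $r\ge0$, some admissible stable policy satisfies the upper bound in \eqref{eq:main}.
\end{enumerate}
\end{proposition}

The third proposition relates travel to waiting over a finite horizon $H$. Its parameter $G$ can be read as a target time between visits to a location.

\begin{proposition}[Travel and waiting over a finite horizon]\label{prop:finite}
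Let $0<r\le1$ and $G,H>0$, and suppose that $q=\lambda Gr^2\ge1$. Put $\eta=q^{-2/3}+r^2$. Let $\gamma$ be a path on $[0,H]$ with a given starting point and speed at most one. Suppose that, for every $t$, the arrivals after $t$ are independent of the path and arrivals up to $t$. Let $\widetilde N(t)$ count the arrivals in $(0,t]$ that have stayed farther than $r$ from the vehicle between their arrival and time $t$. Then
\begin{equation}\label{eq:finite}
\frac1\lambda\,\E\int_0^H\widetilde N(t)\,dt+(1+C\eta)\,rG^2\,\E|\gamma|\;\ge\;(1-C\eta)\,GH-CG^2 .
\end{equation}
\end{proposition}

\subsubsection{Proof of Proposition~\ref{prop:work}}

Services begin at rate $\lambda$. Hence the vehicle is serving with probability $\rho$, and the service in progress contributes $\sigma^2/2$ to the mean work. By Little's law, $\lambda(T-\bar s)$ demands are waiting on average, and each contributes $\bar s$. This proves \eqref{eq:meanwork}.

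For $\theta>0$, the bounded stationary process $e^{-\theta W(t)}$ rises during service and falls at arrivals. Equating the two mean rates gives
\[
\theta\,\E[e^{-\theta W(0)};\text{serving}]=\lambda\bigl(1-\E[e^{-\theta S}]\bigr)\E[e^{-\theta W(0)}].
\]
After rearrangement,
\[
\E[e^{-\theta W(0)}]=\E[e^{-\theta W(0)}\mid\text{off service}]\cdot\frac{(1-\rho)\theta}{\theta-\lambda(1-\E[e^{-\theta S}])}.
\]
The last factor is the transform of the M/G/1 workload, whose mean is $\sigma^2/[2(1-\rho)]$. When the vehicle is off service, no outstanding demand has begun service. Therefore
\[
\E[W(0)]=\bar s\,\E[N(0)\mid\text{off service}]+\frac{\sigma^2}{2(1-\rho)}.
\]
With \eqref{eq:meanwork}, this gives the first equality in \eqref{eq:decomp}. Little's law, counting only off-service time, gives $\E[N(0);\text{off service}]=\lambda\E[D]$ and hence the second.\qed

\subsubsection{Proof of Proposition~\ref{prop:strip}}

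\paragraph{The policy.}
Choose an extra half-width $\delta\ge0$ with $r+\delta>0$, a positive integer $p$, and a time allowance $0\le h\le u/2$. Divide the square into $k=\lceil1/(2r+2\delta)\rceil$ equal horizontal strips. Divide each strip into $p$ blocks of length $\ell=1/p$, giving $n=kp$ blocks. The \emph{base route} follows the midlines of the strips in alternating directions and then returns to its start. Its length $L$ is at most $k+1+\sqrt2$, so
\begin{equation}\label{eq:base}
L\Bigl(1+\frac1n\Bigr)\le\frac1{2(r+\delta)}+(2+\sqrt2)\Bigl(1+\frac1p\Bigr).
\end{equation}
The \emph{fringe} of a block consists of its points farther than $r$ from the midline. It occupies a fraction $\varphi=(1-2kr)_+\le\delta/(r+\delta)$ of the block.

On reaching a block, the vehicle takes all demands then waiting in it. Suppose that $j$ of them are in the fringe. If $j=0$, it serves the batch from the midline. Otherwise it uses a crossing, specified below, with the same endpoints and length at most $\ell+jh$. At the exit it waits until its off-service time in the block is exactly $\ell+jh$. It then continues along the base route.

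\paragraph{Comparison with polling.}
The vehicle reaches the blocks at the same times as the server of a cyclic gated polling system with $n$ queues of equal arrival rate. That system has deterministic switchover times with sum $L$, and independent service times $S'=S+h\mathbf 1\{\text{fringe}\}$. Its load $\rho'=\rho+\lambda h\varphi$ satisfies
\begin{equation}\label{eq:newload}
1-\rho'\ge(1-\rho)(1-\varphi/2)>0 .
\end{equation}
Such a system is positive recurrent and regenerates when a cycle starts empty~\cite{Resing}. Our policy is therefore stable. The pseudo-conservation law~\cite{BG} gives the mean system time of the polling system as
\begin{equation}\label{eq:poll}
T_{\rm poll}=\E[S']+\frac{\lambda\E[S'^2]+L(1+\rho'/n)}{2(1-\rho')}.
\end{equation}

Given the size of a batch, its addresses and service times are independent with their original distributions on the block. In the polling system, the $i$th service ends on average $i\E[S']$ after the batch is taken. For each crossing used below, the vehicle's $i$th service ends on average within $\ell+h+i\E[S']$. This is immediate for the midline, and we check the other crossings as they arise. Consequently,
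\begin{equation}\label{eq:compare}
T\le T_{\rm poll}+\ell+h .
\end{equation}

For part (a), take $\delta=h=0$ and $p=10$. There is no fringe, so the policy is one-way. By \eqref{eq:base}, \eqref{eq:poll}, and \eqref{eq:compare},
\[
(1-\rho)(T-\Tq)\le\frac1{4r}+\frac{1.1(2+\sqrt2)}2+0.1<\frac1{4r}+2 .
\]

\paragraph{Crossings for part (b).}
Assume first that $r\le1$ and $u\le1$, and set $h=u/2$.

If $r<u$, take $\delta=u/4$ and $p=1$. The vehicle follows the midline and makes a vertical side trip of total length at most $2\delta=h$ for each fringe demand. The service order depends only on horizontal coordinates, which are independent of fringe membership. So the $i$th service ends on average within $\ell+i\E[S']$.

If $r\ge u$, take $\delta=r^{1/3}u^{2/3}/36\le r/36$ and $p=\lceil(r\delta)^{-1/2}\rceil$. Then $\frac12\sqrt{r\delta}\le\ell\le\sqrt{r\delta}$. In coordinates centered at the entrance of the block, use the zigzag
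\[
(0,0)\to(\ell/4,\,2\delta)\to(3\ell/4,\,-2\delta)\to(\ell,0).
\]
It stays in the block, since a block with a fringe has half-height greater than $r$. Its length is
\[
\sqrt{\ell^2+64\delta^2}\le\ell+\frac{32\delta^2}{\ell}\le\ell+\frac{64\delta^{3/2}}{\sqrt r}=\ell+\frac{64u}{216}\le\ell+h .
\]
A point $(x,y)$ of the block with $0\le y\le r+\delta$ has $|y-2\delta|\le r-\delta$. Its squared distance from the upper vertex is thus at most $r\delta+(r-\delta)^2\le r^2$. The lower vertex covers the lower half in the same way. The zigzag therefore serves the whole batch, and the $i$th service ends on average within $\ell+h+i\bar s$.

In both cases $2\delta\ge\Delta/36$ and $\lambda\E[S'^2]\le\sigma^2+2$. Also $(r+\delta)(1-\varphi/2)\ge r+\delta/2$ and $1-\varphi/2\ge1/2$. Combining \eqref{eq:base}--\eqref{eq:compare} gives
\[
(1-\rho)T\le\frac1{4r+2\delta}+(1-\rho)\bar s+\sigma^2+C\le\frac1{4r+\Delta/36}+2(1-\rho)\Tq+C .
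\]
If $r>1$, part (a) suffices. If $r\le1<u$, use the same construction with $1$ in place of $u$. The term $1/(4r+2\delta)$ is then bounded by an absolute constant.\qed

\subsubsection{Proof of Proposition~\ref{prop:finite}}

We replace the regions that the vehicle sweeps by slightly larger regions from a finite list. The following lemma, proved at the end of this subsection, supplies the list.

\begin{lemma}[Approximating a swept region]\label{lem:net}
For $0<\eps\le1$, there is a family $\mathcal V$ of at most $\exp(C\eps^{-1/2})$ Borel sets, each of area at most $9\pi r^2/4$, with the following property. For every nonempty compact set $A$ within distance $r/2$ of the origin, some $V\in\mathcal V$ satisfies $A^r\subseteq V$ and $\area(V\setminus A^r)\le\eps r^2$.
\end{lemma}

\paragraph{Describing the path.}
Take $\eps=q^{-2/3}$. Divide $(0,H]$ into $n=\lceil H/(Gr^2)\rceil$ slots of equal duration $\tau\le Gr^2$. Cut the path $\gamma_i$ in slot $i$ into $J_i=\lfloor4|\gamma_i|/r\rfloor+1$ pieces of length at most $r/4$. The total number $J$ of pieces satisfies
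\begin{equation}\label{eq:J}
J\le1+\frac H{Gr^2}+\frac{4|\gamma|}r .
\end{equation}
The \emph{anchor} of a piece is a point of the lattice $\gamma(0)+(r/4)\mathbb Z^2$ nearest to its start. The piece lies within $r/2$ of its anchor. Apply Lemma~\ref{lem:net} to it with the origin at the anchor, making all choices by a fixed rule. Let $V_i$ be the union of the resulting sets in slot $i$. Then $V_i\supseteq\gamma_i^r$, and $V_i$ is determined by time $i\tau$.

For $i\ge2$, the disk of radius $r$ about the start of $\gamma_i$ lies in both $\gamma_i^r$ and $V_{i-1}$. By \eqref{eq:tube},
\begin{equation}\label{eq:newarea}
\area(V_i\setminus V_{i-1})\le2r|\gamma_i|+\eps r^2J_i .
\end{equation}

Record each piece by one letter. The letter gives the displacement from the previous anchor, the chosen member of $\mathcal V$, and whether the piece ends its slot. Consecutive anchors are within $3r/4$ of each other, so there are at most $49$ displacements and $98|\mathcal V|$ letters. The resulting word $\widehat\omega$ determines $V_1,\dots,V_n$. Give a word $\omega$ with $j\ge1$ letters the weight $\kappa(\omega)=j\log(196|\mathcal V|)$. Then
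\begin{equation}\label{eq:kraft}
\sum_\omega e^{-\kappa(\omega)}\le1,\qquad\kappa(\widehat\omega)\le CJ\eps^{-1/2}.
\end{equation}

\paragraph{Gaps between visits.}
For $t$ in slot $i$ and $y\in[0,1]^2$, call $(t,y)$ \emph{covered} if $y\in V_i$. A \emph{gap} at $y$ is a maximal interval $(t_0,t_0+g]\subseteq(0,H]$ of uncovered times. Define
\[
w(t,y)=\min\{t_0+g-t,\,2G\}\ \text{ in such a gap},\qquad w(t,y)=0\ \text{ at covered points}.
\]
For $t$ in slot $i$, let $j$ be the largest index below $i$ with $y\in V_j$, or $0$ if there is none. Put
\[
v(t,y)=\bigl(G-(t-j\tau)\bigr)_+,\qquad f=w-v .
\]
Thus $w$ is a truncated wait, and $v$ is the wait that one would predict if every gap had length $G$. In a gap, $j\tau=t_0$. All three functions are determined by the word, and $|f|\le2G$.

For a function $F$ on $(0,H]\times[0,1]^2$, write $\mu(F)$ for its integral and $\Pi(F)$ for its sum over the arrivals. A demand that arrives in a gap is counted by $\widetilde N$ until that gap ends. Hence
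\begin{equation}\label{eq:count}
\int_0^H\widetilde N(t)\,dt\ge\Pi(w).
\end{equation}

\paragraph{Replacing the arrivals by their mean.}
The values of $v$ in a slot are determined before the slot begins. Therefore $\E[\Pi(v)]=\lambda\E[\mu(v)]$. The function $f$ depends on later arrivals, and we control it through \eqref{eq:kraft}.

Set $\theta=1/(16G)$. For each word $\omega$ that describes $n$ slots, let $f_\omega$ be the corresponding deterministic function, and put
\[
\Xi_\omega=-\theta\,\Pi(f_\omega)+\lambda\theta\,\mu(f_\omega-\theta f_\omega^2).
\]
The Poisson formula $\E[e^{-\Pi(F)}]=\exp(\lambda\mu(e^{-F}-1))$ and the inequality $e^{-z}-1\le-z+z^2$ for $|z|\le1$ give $\E[e^{\Xi_\omega}]\le1$. Summing over words,
\[
\E\bigl[e^{\Xi_{\widehat\omega}-\kappa(\widehat\omega)}\bigr]\le\sum_\omega e^{-\kappa(\omega)}\E[e^{\Xi_\omega}]\le1 .
\]
Jensen's inequality now gives $\E[\Xi_{\widehat\omega}]\le\E[\kappa(\widehat\omega)]$. Dividing by $\lambda\theta$ and adding the identity for $v$, we obtain
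\begin{equation}\label{eq:entropy}
\frac1\lambda\E[\Pi(w)]\ge\E[\mu(w-\theta f^2)]-\frac{16G}{\lambda}\E[\kappa(\widehat\omega)].
\end{equation}

\paragraph{The cost of a gap.}
We claim that every gap of length $g$ satisfies
\begin{equation}\label{eq:gap}
\int_{t_0}^{t_0+g}(w-\theta f^2)\,dt\ge Gg-\frac{G^2}2 .
\end{equation}
If $g\le2G$, then $\int w\,dt=g^2/2=Gg-G^2/2+(g-G)^2/2$. In this case $|f|\le|g-G|$, so $\theta\int f^2\,dt\le(g-G)^2/8$. If $g>2G$, then $\int w\,dt=2Gg-2G^2$ and $\theta\int f^2\,dt\le Gg/4$. The difference is at least $\frac74Gg-2G^2\ge Gg-G^2/2$. This proves \eqref{eq:gap}.

Each gap at $y$ ends either at $H$ or at the start of a slot $i\ge2$ with $y\in V_i\setminus V_{i-1}$. By \eqref{eq:newarea}, the number of gaps, integrated over $y$, is at most $1+2r|\gamma|+\eps r^2J$. The covered points have volume $U\le\tau J\cdot9\pi r^2/4$, and $w-\theta f^2\ge-G/16$ on them. The gaps have total volume $H-U$. Since $\frac{17}{16}U\le8Gr^4J$, summing \eqref{eq:gap} gives
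\[
\mu(w-\theta f^2)\ge GH-\frac{G^2}2-rG^2|\gamma|-G^2r^2J\Bigl(8r^2+\frac\eps2\Bigr).
\]
By \eqref{eq:kraft}, the last term of \eqref{eq:entropy} is at most $CG^2r^2\E[J]\,\eps^{-1/2}/q$. Our choice of $\eps$ makes $\eps^{-1/2}/q=\eps$. Thus \eqref{eq:count} and \eqref{eq:entropy} yield
\[
\frac1\lambda\E\int_0^H\widetilde N(t)\,dt\ge GH-\frac{G^2}2-rG^2\E|\gamma|-C\eta\,G^2r^2\E[J].
\]
Substituting \eqref{eq:J} and using $\eta r^2\le2$ proves \eqref{eq:finite}.\qed

\begin{proof}[Proof of Lemma~\ref{lem:net}]
We use Bronshtein's theorem~\cite{Bronshtein} (see also~\cite{GS}). On a fixed compact interval, the convex functions with a fixed uniform bound and a fixed Lipschitz constant have a $\zeta$-net in the supremum norm with at most $\exp(C'\zeta^{-1/2})$ members, for all $0<\zeta\le1$. Here $C'$ depends only on the interval and the two bounds.

By scaling, let $r=1$. Write $e_\vartheta=(\cos\vartheta,\sin\vartheta)$. For $\|a\|\le1/2$, the unit disk about $a$ is $\{te_\vartheta:0\le t\le R_a(\vartheta)\}$, where
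\[
R_a(\vartheta)=\langle a,e_\vartheta\rangle+\sqrt{1-\|a\|^2+\langle a,e_\vartheta\rangle^2}\in[\tfrac12,\tfrac32].
\]
The expression under the root is at least $3/4$, so $|R_a'|$ and $|R_a''|$ are bounded by an absolute constant $B$. The set $A^1$ has radial function $R_A=\max_{a\in A}R_a$. The function $R_A(\vartheta)+B\vartheta^2/2$ is a maximum of convex functions on $[0,2\pi]$. It is therefore convex, and it is bounded and Lipschitz with absolute constants.

Take a net with $\zeta=\eps/(6\pi)$. To each member $F$, associate the set with radial function $\min\{3/2,(F(\vartheta)-B\vartheta^2/2+\zeta)_+\}$. For some member, this radial function lies between $R_A$ and $R_A+2\zeta$. The associated set contains $A^1$, and its excess area is at most $2\pi\cdot\frac32\cdot2\zeta=\eps$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pmain}

The upper bound is Proposition~\ref{prop:strip}(b). For the lower bound, take a stationary regime with $T<\infty$, and suppose first that $2u\le r\le1$. Apply Proposition~\ref{prop:finite}, conditionally on the starting point, with $G=1/[2r(1-\rho)]$. Then $q=r/(2u)\ge1$. We have $\E[\widetilde N(t)]\le\E[N(t)]=\lambda T$ and $\E|\gamma|\le(1-\rho)H$. Dividing \eqref{eq:finite} by $H$ and letting $H\to\infty$ gives $T\ge(1-3C\eta)G/2$. Hence, for an absolute constant $C_1\ge1$,
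\[
(1-\rho)T\ge\frac{1-C_1(u/r)^{2/3}}{4r}-C_1 .
\]

Choose an absolute constant $x_0\ge2$ with $C_1x_0^{-2/3}\le1/2$. Since $1-z\ge1/(1+2z)$ for $0\le z\le1/2$, we obtain
\[
(1-\rho)T\ge\frac1{4r+8C_1\Delta}-C_1
\]
for $x_0u\le r\le1$. This also holds for $r>1$, where its right side is negative. If $r<x_0u$, the policy remains feasible at radius $x_0u$. At that radius the denominator is at most $Cu$, and $u\le\Delta$ at every radius. This proves \eqref{eq:main}.

When $u\ll r$, we have $\Delta/r\sim(u/r)^{2/3}\to0$. Expanding both sides of \eqref{eq:main} gives \eqref{eq:twoterm}.\qed

\subsection{Proof of Theorem~\ref{thm:large}}\label{sec:plarge}

\subsubsection{Shrinking radii}

The upper bound in (a) is Proposition~\ref{prop:strip}(a). For the lower bound, we first show that the vehicle must be off service at a rate inversely proportional to the workload. We then balance the second moment of the workload.

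At each load, choose a stationary regime with $T\le T_*+1$. Put $W_0=W(0)$ and $\overline W=1/[4r(1-\rho)]$. Proposition~\ref{prop:strip}(a) and \eqref{eq:meanwork} give
\begin{equation}\label{eq:Wupper}
\E[W_0]\le T+\sigma^2/2\le(1+O(r))\overline W .
\end{equation}
Let $H=(1-\rho)^{-19/10}$. Then $(1-\rho)^2H\to0$, and $r\gg(1-\rho)^{2/5}$ implies $r^2(1-\rho)H\to\infty$.

Let $\mathcal G$ be generated by the history at time zero and the remaining service times of all demands then present. Let $I(t)$ be the off-service time in $[0,t]$, and let $Y(t)$ be the work arriving in $(0,t]$ minus $t$. Then $W(t)=W_0+Y(t)+I(t)$. The variable $Y(t)$ is independent of $\mathcal G$, with mean $-(1-\rho)t$ and variance $\sigma^2t$. Write $I=I(H)$, $Y=Y(H)$, and $\psi=\E[I\mid\mathcal G]/H$, so that $\E[\psi]=1-\rho$. The demands counted by $\widetilde N(t)$ arrived after time zero and have not begun service. Hence, for $t\le H$,
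\[
\bar s\,\E[\widetilde N(t)\mid\mathcal G]\le\E[W(t)\mid\mathcal G]\le W_0+H\psi .
\]

Fix $0<\eps<1/4$ and set $Z=\max\{W_0,\eps\overline W\}$. Apply Proposition~\ref{prop:finite} conditionally on $\mathcal G$, with $G=2Z$. Since $q\ge\eps r/(2u)\to\infty$, we may replace $\eta$ by the deterministic bound $(2u/(\eps r))^{2/3}+r^2=o(r)$. Dividing \eqref{eq:finite} by $4rZ^2H$ gives
\[
\psi\Bigl(1+C\eta+\frac H{4\rho rZ^2}\Bigr)\ge\frac{2(1-C\eta)-1/\rho}{4rZ}-\frac C{rH}.
\]
Here $H/(rZ^2)\le16r(1-\rho)^2H/\eps^2=o(r)$, $1/\rho=1+o(r)$, and $1/(rH)=o(r(1-\rho))$. Thus, with deterministic error terms,
\begin{equation}\label{eq:psi}
\frac\psi{1-\rho}\ge(1-o(r))\frac{\overline W}Z-o(r).
\end{equation}

Taking expectations gives $\E[\overline W/Z]\le1+o(r)$. By \eqref{eq:Wupper}, the variable $\overline W/Z+W_0/\overline W-2$ eventually has mean at most $Br$, where $B$ does not depend on $\eps$. This variable is nonnegative, and it is at least $1/(2\eps)$ when $W_0<\eps\overline W$. Therefore $\Pp(W_0\ne Z)\le2B\eps r$. Multiplying \eqref{eq:psi} by $(1-\rho)W_0$ and taking expectations, we find
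\begin{equation}\label{eq:Wpsi}
\E[W_0\psi]\ge\frac1{4r}-\frac{B\eps}2-o(1).
\end{equation}

The difference $W(H)^2-W_0^2=2W_0(Y+I)+(Y+I)^2$ is integrable. An integrable difference of identically distributed variables has mean zero, as truncating both variables shows. Hence
\begin{equation}\label{eq:balance}
(1-\rho)\E[W_0]=\E[W_0\psi]+\frac{\E[(Y+I)^2]}{2H}.
\end{equation}
Let $z=\log H$. Since $I\ge0$,
\[
(Y+I)^2\ge Y^2-2z\sqrt H\,I-Y^2\mathbf 1\{Y<-z\sqrt H\}.
\]
The first term has mean at least $\sigma^2H$, and $z\sqrt H\,\E[I]=z(1-\rho)H^{3/2}=o(H)$. For the last term, $1-e^{-x}\ge x-x^2/2$ for $x\ge0$ gives
\[
\E[e^{-Y/\sqrt H}]\le\exp\bigl((1-\rho)\sqrt H+\sigma^2/2\bigr)=O(1).
\]
So $\E[Y^2;Y<-z\sqrt H]=O(z^2e^{-z}H)=o(H)$. It follows from \eqref{eq:Wpsi} and \eqref{eq:balance} that
\[
(1-\rho)\E[W_0]\ge\frac1{4r}+\frac{\sigma^2}2-\frac{B\eps}2-o(1).
\]
Finally, $T_*\ge\E[W_0]-\sigma^2/2-1$ and $(1-\rho)\Tq=\sigma^2/2+o(1)$. Since $\eps$ is arbitrary, part (a) follows.\qed

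\subsubsection{A fixed radius}

Fix $r\in(0,1/\sqrt2)$. We prove that, for a constant $C_r$ and every $L>0$,
\begin{equation}\label{eq:sandwich}
\frac L{1+m_r(L)}\le\liminf(1-\rho)(T_*-\Tq)\le\limsup(1-\rho)(\Tow-\Tq)\le\frac{L+C_r}{1+m_r(L)}.
\end{equation}

We begin with two facts about $m_r$. Choose $h>0$ with $r+h<1/\sqrt2$. Every disk of radius $r+h$ misses a part of the square whose area is at least some $a>0$. A path of length at most $L$ splits into $\lceil L/h\rceil$ pieces, and the $r$-neighborhood of each lies in such a disk. Assign $X_1,X_2,\dots$ in order to these disks, always using the earliest one possible. Each address forces an advance to a later disk with conditional probability at least $a$. Hence $M_r(\Gamma)$ has an exponential tail, uniformly over $|\Gamma|\le L$, and $m_r(L)<\infty$. On the other hand, $j$ laps of a route that passes within $r$ of every address visit any $j$ addresses in order. So $m_r(L)\to\infty$. Given these facts, \eqref{eq:sandwich} implies part (b) on letting $L\to\infty$.

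Call the arrivals during a demand's service its \emph{children}. Under any admissible policy, a service time and the arrivals during it are independent of the history when that service begins. Likewise, the arrivals during off-service time form a Poisson process in that clock. We may therefore generate the system from this Poisson process and independent Galton--Watson family trees, with independent uniform addresses on the descendants. The number of children has mean $\rho$ and variance $\rho+\lambda^2\operatorname{Var}(S)\le1+K$. Thus the size $Q_k$ of the $k$th generation of a tree satisfies
\begin{equation}\label{eq:GW}
\E[Q_k]=\rho^k,\qquad\E[Q_k^2]\le1+k(1+K).
\end{equation}

\paragraph{Lower bound.}
Fix $L,\eps>0$. The $1$-Lipschitz maps from $[0,L]$ to the square form a compact set in the supremum norm. For each such map $\Gamma$, we have $M_{r'}(\Gamma)\downarrow M_r(\Gamma)$ as $r'\downarrow r$. By dominated convergence, some $r'\in(r,1/\sqrt2)$ has $\E[M_{r'}(\Gamma)]\le m_r(L)+\eps$. The open balls of radius $r'-r$ about these maps have a finite subcover. This gives finitely many pairs $(\Gamma_b,r_b)$, independent of the load, with $\E[M_{r_b}(\Gamma_b)]\le m_r(L)+\eps$. For every path of length at most $L$, there is one $b$ such that each sequence that the path visits in order at radius $r$ is visited in order by $\Gamma_b$ at radius $r_b$.

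In a family tree, let $Z_k^b$ count the members of generation $k$ whose line of addresses, from generation $1$ to generation $k$, is visited in order by $\Gamma_b$ at radius $r_b$. Put $Z^b=1+\sum_{k\ge1}Z_k^b$ and $p_k=\Pp(M_{r_b}(\Gamma_b)\ge k)$. The addresses are independent of the shape of the tree, and $Z_k^b\le Q_k$. Therefore
\[
\E[Z_k^b]=\rho^kp_k,\qquad\E[(Z_k^b)^2]\le\E[Q_k^2]\,p_k .
\]
It follows that $\E[Z^b]\le1+m_r(L)+\eps$. By \eqref{eq:GW}, the exponential decay of $p_k$, and Minkowski's inequality, $\E[(Z^b)^2]$ is bounded uniformly in the load.

Take a stationary regime with $T<\infty$, and let $\E^0$ denote expectation given that the vehicle is off service at time zero. Observe the system until it has accumulated $L$ more units of off-service time, and let $A$ count the services begun before then. The off-service time in $[-t,0]$ is at least $t-W(-t)$ minus the work arriving in that interval. Since $\rho<1$, the total off-service time in the past is almost surely infinite, and similarly in the future. Each service start is thus counted from a set of off-service starting times of measure exactly $L$. By stationarity,
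\begin{equation}\label{eq:transport}
(1-\rho)\E^0[A]=\lambda L .
\end{equation}

Take as roots the demands present at time zero and those that arrive off service during the observation. Their number $R$ satisfies $\E^0[R]=\lambda(T-\Tq+L)$ by \eqref{eq:decomp}. Given $R$, their trees are independent copies of the tree above. Every demand counted by $A$ belongs to one of these trees and is served after its ancestors, along a path of length at most $L$. Writing $Z^{b,j}$ for the count in tree $j$, we therefore have $A\le\max_b\sum_{j\le R}Z^{b,j}$. Consequently,
\[
\E^0[A\mid R]\le(1+m_r(L)+\eps)R+\sum_b\sqrt{R\operatorname{Var}(Z^b)}\le(1+m_r(L)+2\eps)R+B,
\]
where $B$ depends on neither the load nor the policy. With \eqref{eq:transport}, this gives
\[
\frac L{1-\rho}\le(1+m_r(L)+2\eps)(T-\Tq+L)+\frac B\lambda .
\]
Take the infimum over policies, let $\rho\to1$, and then let $\eps\to0$. This proves the first inequality in \eqref{eq:sandwich}. The second holds because $T_*\le\Tow$.

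\paragraph{Upper bound.}
Fix $\Gamma$ with $|\Gamma|\le L$. Form a closed route that follows $\Gamma$, then passes within $r$ of every address, and then returns to $\Gamma(0)$. We can take its length $L'$ to be at most $L+C_r$. The vehicle moves forward on this route, and stops to serve whenever a waiting demand is within distance $r$.

Use distance traveled as the clock. A demand is served at the first position at or after its arrival that is within $r$ of its address. The families started by off-service arrivals thus evolve independently, and each generation takes at most one lap. Starting from an empty system, the number of unfinished families at the start of any lap is Poisson with mean at most $\lambda L'/(1-\rho)$. Laps therefore start empty with probability bounded away from zero. By the renewal theorem, the number of laps between empty starts has finite mean. Each family has finite mean work, so Wald's identity shows that the time between empty starts also has finite mean. The policy is stable.

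Let $s_0$ be uniform on a lap. Let $s_k$ be the first clock reading at or after $s_{k-1}$ at which the route is within $r$ of $X_k$. The law of $(s_k)$ does not depend on the load. A family has mean size $1/(1-\rho)$, and a member of generation $k-1$ has $D$ distributed as $s_k-s_{k-1}$. Hence
\[
\E[D]=(1-\rho)\sum_{k\ge1}\rho^{k-1}\E[s_k-s_{k-1}]=(1-\rho)^2\sum_{k\ge1}\rho^{k-1}\E[s_k-s_0].
\]
Since $(1-\rho)^2\sum_kk\rho^{k-1}=1$, it follows that $\limsup_{\rho\to1}\E[D]\le\limsup_{k\to\infty}\E[s_k-s_0]/k$.

Split $X_1,X_2,\dots$ into consecutive groups. Each group is a maximal string that $\Gamma$ visits in order, together with the next address. The end of a group is a stopping time, so the group sizes are independent copies of $1+M_r(\Gamma)$. One full lap visits one group in order. Thus $s_k-s_0\le L'(1+\nu_k)$, where $\nu_k$ is the index of the group containing $X_k$. The elementary renewal theorem gives $\E[\nu_k]/k\to1/(1+\E[M_r(\Gamma)])$. By \eqref{eq:decomp},
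\[
\limsup(1-\rho)(\Tow-\Tq)\le\frac{L+C_r}{1+\E[M_r(\Gamma)]}.
\]
Optimizing over $\Gamma$ completes the proof of \eqref{eq:sandwich}.\qed

\subsection{Proof of Theorem~\ref{thm:oneway}}\label{sec:poneway}

The upper bound in \eqref{eq:oneway} is Proposition~\ref{prop:strip}(a). Under a one-way policy, the vehicle's position on the route at an arrival determines its next $s$ units of travel. That position is independent of the new address. By \eqref{eq:tube}, $\Pp(D\le s)\le\pi r^2+2rs$. Therefore
\[
\E[D]\ge\int_0^\infty(1-\pi r^2-2rs)_+\,ds=\frac{(1-\pi r^2)_+^2}{4r},
\]
and \eqref{eq:decomp} gives the lower bound.

In heavy traffic with $r\to0$, \eqref{eq:oneway} gives $(1-\rho)\Tow=1/(4r)+O(1)$. Subtracting \eqref{eq:main},
\[
(1-\rho)(\Tow-T_*)=\Theta\!\left(\frac\Delta{r(r+\Delta)}\right)+O(1),\qquad
1-\frac{T_*}{\Tow}=\Theta\!\left(\frac\Delta{r+\Delta}\right)+O(r).
\]
The ratio $\Delta/(r+\Delta)$ has order $\min\{1,(u/r)^{2/3}\}$. It tends to zero exactly when $r\gg u$, which proves (a). It is $O(r)$ exactly when $u^{2/5}=O(r)$, which proves (b). It dominates $r$ when $r\ll u^{2/5}$, which proves (c). The statement for fixed $r$ follows from \eqref{eq:sandwich}.\qed

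\section{Conclusion}\label{sec:conclusion}

In heavy traffic with $1-\rho\ll r\ll1$, a carrier attains the optimal leading term by sweeping strips of width about $2r$ and taking each block's orders when the vehicle reaches it. Adapting the route then affects only lower-order terms. The saving outgrows the M/G/1 delay once $r\ll(1-\rho)^{2/5}$, and slightly wider strips with occasional zigzags attain its order.

Several questions remain. We have not found the leading constant for $r=O(1-\rho)$, a closed form for $\chi(r)$, or the sign of the second term when $r$ has order $(1-\rho)^{2/5}$. We also bound the two-thirds correction only up to constant factors. Does its coefficient converge, and which pattern of swerves attains the limit?

\end{document}
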